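# Beyond eAUC: Which strictly decreasing rank weights can be optimized in hierarchical multi-label classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The HierLPR algorithm ranks classification decisions under a tree constraint so as to maximize eAUC, a sum of local precision rates weighted linearly by rank. We ask which other rank weights can be optimized exactly. For strictly decreasing rational weights computable in polynomial time, the answer is governed by one number $\kappa$: the greatest distance from the ends of the list at which the successive differences of the weights fail to be geometric. An optimal ranking of $n$ decisions can be found with $n^{2\kappa+O(1)}$ operations. If $\kappa$ tends to infinity at any computable rate, there is no polynomial algorithm unless FPT = W[1], and if $\kappa\ge n^{\varepsilon}$ the problem is NP-hard. Both lower bounds hold for disjoint chains and need no smoothness or convexity. Thus, unless FPT = W[1], a fixed infinite sequence of such weights is tractable exactly when it is eventually linear or exponential, up to an additive constant. For several familiar weights, including $1/t$, we prove NP-hardness even when the hierarchy is one path of 12 labels.

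## 1 Introduction

In hierarchical multi-label classification (HMC), a sample may carry several labels, and each label implies its ancestors in a known hierarchy. Disease vocabularies and catalogues of gene function are standard examples. A common approach scores each label separately and then merges the scores into one list in which no label is called before its parent. Ho et al. (2018) express the scores as local precision rates (LPRs) and maximize eAUC, which gives weight $n-t+1$ to the $t$-th of $n$ calls. Their algorithm, HierLPR, does this exactly on forests. They end by suggesting that the weights be changed to move the emphasis of the metric. Their later work keeps the linear weights (Ye et al., 2022).

The choice of weights is a question created by the hierarchy. Without it, sorting the LPRs is optimal at every cutoff at once (Jiang et al., 2014). With it, a weak parent must be called in order to reach a strong child, and the weights decide when this is worthwhile. Linear weights favor early calls only mildly. One would like to use discounted cumulative gain (DCG; Järvelin and Kekäläinen, 2002), the precision summed over cutoffs, or just the early part of the hit curve.

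Earlier work on this question comes mostly from scheduling and falls into three groups. The first gives algorithms for trees with linear or exponential weights (Horn, 1972; Monma and Sidney, 1979). For chains with exponential weights this is the deterministic case of the index theorem of Gittins (1979). The second shows, under regularity assumptions, that other weights admit no optimal index rule (Rothkopf and Smith, 1984; Berry and Fristedt, 1985). This excludes only one kind of algorithm. The third proves hardness for particular costs or for costs chosen by the reduction. Examples include chains with individual due dates (Lenstra and Rinnooy Kan, 1980), jobs of arbitrary length with a piecewise linear cost (Höhn and Jacobs, 2015), and airplane refueling, where jobs of arbitrary length earn reciprocal rewards (arXiv:2612.10978). Approximation algorithms for nonlinear costs are given by Megow and Verschae (2018) and Fokkink et al. (2019). We know of no earlier classification in which the weights are arbitrary and fixed in advance.

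In this article we give such a classification for strictly decreasing rational weights computable in polynomial time. A discounted form of HierLPR, combined with enumeration of the first and last few calls, handles weights that are linear or exponential away from the ends of the list. Our main result is the converse. Any departure from this form, however small, rules out a polynomial algorithm once its distance from the ends grows at a computable rate, unless FPT = W[1]. Even raising the middle weight of eAUC by $1/2$ makes the problem NP-hard. The obstacle in the proof is that the reduction has no control over the weights. It has to find usable structure in whatever sequence it is given.

Section 2 fixes notation. Section 3 presents the algorithm and the classification. Section 4 treats common metrics, a fixed hierarchy, and the truncated hit curve, and Section 5 concludes. The lemmas are proved in Appendix A.

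## 2 Notation and related concepts

### 2.1 Notation

With $M$ samples and $K$ labels arranged in trees, the $n=KM$ (sample, label) pairs are the nodes of a forest. Node $i$ has a rational *value* $v_i\in[0,1]$, its LPR. An LPR conditions only on the node's own score, so a child may have a larger value than its parent. A *chain* is a tree in which each node has at most one child. A *ranking* is a bijection $\pi$ from the nodes to $\{1,\dots,n\}$ that places every parent before its children.

Given rational *weights* $a_1>\dots>a_n$, we wish to maximize

$$\Phi_a(\pi)=\sum_i a_{\pi(i)}v_i. \tag{2.1}$$

Increasing affine changes of $a$ or $v$ preserve the optimal rankings, so our constructions may use arbitrary rational values. In scheduling notation, the problem on chains is $1\,|\,\text{chains},\,p_j=1\,|\sum w_jf(C_j)$ with $f(t)=-a_t$.

Let $b\ge2$ be the least integer such that the numerators and denominators of the weights are at most $2^b$ in absolute value. The weights are distinct, so $n\le 2^{O(b)}$. A *metric* is a family of such weight vectors, one for each $n$, computable in time polynomial in $n$. The metric is fixed, and the input consists of the forest and its values.

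### 2.2 Rank weights and the hit curve

Let $H(t)$ be the total value of the first $t$ calls. This is the LPR version of the hit curve. Put $d_t=a_t-a_{t+1}>0$. Summation by parts gives

$$\Phi_a(\pi)=a_nH(n)+\sum_{t<n}d_tH(t). \tag{2.2}$$

A metric therefore assigns a positive importance $d_t$ to each cutoff, and eAUC is the case $d_t=1$.

We use two simple facts. First, if a set of rankings contains one that maximizes $H(t)$ for all $t$ simultaneously, then the maximizers of $\Phi_a$ in that set are exactly the rankings with this curve. Second, the problem on chains is reversible: reverse each chain, negate the values, and replace $a_t$ by $-a_{n+1-t}$. This turns $d_t$ into $d_{n-t}$.

## 3 Methods

### 3.1 A measure of irregularity: kink depth

We call $a$ *geometric* on an interval of ranks if there are $\lambda>0$ and $\beta$ such that $a_{t+1}=\lambda a_t+\beta$ whenever $t$ and $t+1$ lie in the interval. This covers linear weights ($\lambda=1$) and exponential weights plus a constant.

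An index $t$ with $2\le t\le n-2$ is a *kink* if $d_t^2\ne d_{t-1}d_{t+1}$. The weights are geometric on an interval exactly when it contains no four ranks $t-1,\dots,t+2$ with $t$ a kink. The *kink depth* is

$$\kappa(a)=\max\{\min(t,n-t): t\text{ is a kink}\},$$

and it is $0$ if there are no kinks. Reversal preserves it.

### 3.2 An algorithm for bounded kink depth

For a string $B$ of nodes with values $v_0,\dots,v_{p-1}$, define the discounted average

$$\rho(B)=\frac1{\sigma_p}\sum_{j<p}\lambda^jv_j,\qquad \sigma_p=\sum_{j<p}\lambda^j .$$

**Algorithm 1 (discounted HierLPR).** Start with each node as its own string. Repeatedly select a string of largest $\rho$. If it has no remaining parent, append it to the output and remove it. Otherwise attach it to the end of the string containing its parent.

This is the classical condensation rule (Horn, 1972; Monma and Sidney, 1979). We include the argument for completeness.

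**Theorem 1.** *On any forest, an optimal ranking can be found with $n^{2\kappa(a)+O(1)}$ arithmetic operations on numbers of polynomial length.*

**Proof.** Suppose first that $a$ is geometric. Let adjacent strings $B,C$ of lengths $p,p'$ begin at rank $t$. Delaying $B$ by $p'$ ranks loses $d_t\sigma_p\sigma_{p'}\rho(B)$. Hence the score of $BC$ exceeds that of $CB$ by $d_t\sigma_p\sigma_{p'}(\rho(B)-\rho(C))$.

Take an optimal ranking in which the current strings are contiguous. The selected string can be moved forward without loss until it meets its parent string or the front of the remaining list. By induction, Algorithm 1 is optimal.

In general, enumerate the feasible choices of the first $\kappa$ and last $\kappa$ calls. The other nodes form a forest, and the other weights are geometric. ∎

### 3.3 The classification

**Theorem 2.** *Fix a metric as defined in Section 2.1, and let $\kappa_n$ be the kink depth of its $n$-th weight vector.*

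1. *If $\kappa_n$ is bounded, optimal rankings of forests can be found in polynomial time.*
2. *If $\kappa_n\ge g(n)$ for a computable, nondecreasing, unbounded $g$, there is no polynomial algorithm unless FPT = W[1].*
3. *If $\kappa_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, the problem is NP-hard. If also $b=O(\log n)$, it is NP-hard to come within additive error $n^{-c}$, for some constant $c$.*

*Parts 2 and 3 hold for disjoint chains. In particular, suppose the metric consists of the initial segments of one sequence $a_1>a_2>\cdots$, and FPT ≠ W[1]. Then it can be optimized in polynomial time if and only if the sequence is eventually geometric.*

We reduce from the following problem.

**Balanced Selection.** Given $S_1,\dots,S_N\subseteq\{1,\dots,E\}$ and an integer $q$ with $2\le 2q\le N$, choose $2q$ of the sets so that each element lies in exactly $q$ of them.

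Deciding whether $q$ of some given sets partition their universe is NP-hard, since it includes Exact Cover by 3-Sets (Garey and Johnson, 1979). It is W[1]-hard with parameter $q$, since it includes Perfect Code (Downey and Fellows, 1995). Given such an input, add a new element $*$, the set $\{*\}$, and $q-1$ copies of the enlarged universe. A balanced selection must use all $q$ new sets, and its $q$ old sets must cover each old element once. The converse is clear. So Balanced Selection is NP-hard, and W[1]-hard in $q$.

**Theorem 3.** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. It receives a Balanced Selection input and any strictly decreasing rational weights satisfying*

$$\kappa(a)\ge 8q,\qquad n\ge C(N^2E\log b)^3. \tag{3.1}$$

*It returns disjoint chains with $n$ nodes and values in $(0,1)$. If the input has a solution, one can be read off from every ranking whose score is within $2^{-Cb}$ of the optimum.*

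**Proof of Theorem 2.** Part 1 is Theorem 1. For the other parts, take a Balanced Selection input and search for the least $n$ satisfying (3.1). Since $b$ is polynomial in $n$, the second condition holds for all $n$ beyond a polynomial in $N$ and $E$.

In part 2, the first condition holds beyond a computable function of $q$. A polynomial ranking algorithm would then make Balanced Selection fixed-parameter tractable. In part 3, the first condition holds beyond a polynomial in $q$, so the reduction is polynomial. The additive statement follows from the tolerance $2^{-Cb}$.

Finally, for a single sequence, $\kappa_n$ is computable and nondecreasing, and it is bounded exactly when there are finitely many kinks. ∎

**Proof of Theorem 3.** We impose several objectives in order of priority and combine them into one at the end. The early objectives make groups of nodes move together, so that a position carries a vector of weights.

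A *slot sequence* is a list $z_1,\dots,z_m$ of vectors of weights whose first coordinates satisfy $x_1>\dots>x_m$. For disjoint chains with $m$ nodes, an *objective* gives each node $i$ a linear function $f_i$ and scores a ranking by $\sum_i f_i(z_{\pi(i)})$. Giving a node the *value* $c$ means $f_i(z)=cx$. Nodes that are not mentioned get zero. The *survivors* of an objective are the rankings that maximize it among the survivors of all earlier objectives.

We say that $z$ *simulates* $z'$ if any union of chains $F'$ on $z'$ can be converted into a union of chains $F$ on $z$, with a bounded list of objectives, so that:

- the survivors map onto the rankings of $F'$;
- under this map, every objective on $F'$ becomes an objective on $F$.

Simulation is transitive, and coordinates other than the first may always be discarded.

**Lemma 4.** *A slot sequence $z$ of length $m$ simulates each of the following.*

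*(a) Any block of consecutive slots.*

*(b) The sequence $(x_1,\dots,x_\ell),(x_{\ell+1},\dots,x_{2\ell}),\dots$, if $\ell$ divides $m$.*

*(c) The subsequence $(z_s)_{s\in U}$, if there is a set $A$ of slots, called anchors, with the following properties. It is disjoint from $U$. Each maximal run of non-anchors meets $U$ in an interval, possibly empty. Moreover, one of these holds:*

- *(c1) some linear function is larger at every anchor than at every other slot;*
- *(c2) each anchor is a vertex of the convex hull of the slots at most $|U|$ positions from it.*

Now put

$$r=2q,\qquad P=NE,\qquad h=P+r+2,\qquad m=Nh.$$

The *test forest* has one chain of length $h$ for each set $S_i$. The chain consists of $P$ *coding nodes*, then $r+1$ *guard nodes*, then a leaf. A ranking of the test forest is *standard* if it lists, in this order:

1. $N-r$ whole chains, one after another;
2. the coding nodes of the other $r$ chains in $P$ rounds, where round $j$ contains their $j$-th nodes in any order;
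3. the guard nodes of those $r$ chains, chain by chain;
4. their leaves.

We call these $r$ chains *late*. A slot sequence of length $m$ is *separating* if there is a bounded list of objectives such that every standard ranking survives and every survivor begins as in item 1.

**Lemma 5.** *On a separating sequence, two further objectives ensure the following. If the Balanced Selection input has a solution, the late chains of every survivor form a solution.*

It remains to find a separating sequence in the given weights. There are two cases.

**Lemma 6.** *Suppose $a$ has a kink $t^*$ with $n/2\le t^*\le n-4r$, and is geometric on some $2m+1$ consecutive ranks among the first $n/2$. Then $a$ simulates a separating sequence.*

**Lemma 7.** *Let $T=2\lceil\log_2b\rceil+9$ and $u=8mT$, and suppose $n\ge80u^3$. If $a$ is not geometric on any $2m+1$ consecutive ranks among the first $n/2$, then $a$ simulates a separating sequence.*

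By (3.1), after reversal if necessary, there is a kink $t^*$ as in Lemma 6. Also $m\le3N^2E$, so $n\ge80u^3$ when $C$ is large. One of Lemmas 6 and 7 therefore applies. Together with Lemma 5, it gives chains with $n$ nodes and eight objectives $\Psi_1,\dots,\Psi_8$ of the form (2.1), all constructed in polynomial time.

Appendix A.5 verifies the following bounds, with $R=2^{O(b)}$ and $\eta=2^{-O(b)}$.

- The node values and the range of each objective are bounded by $R$.
- A ranking first eliminated by $\Psi_k$, for $k\le7$, loses at least $\eta$ in $\Psi_k$.
- If a solution exists, a survivor of $\Psi_7$ whose late chains are not a solution loses at least $\eta$ in $\Psi_8$.

Take $W=2+2R/\eta$ and use the single objective $\sum_kW^{8-k}\Psi_k$. A ranking first eliminated at stage $k\le7$ falls short of the optimum by at least $W^{7-k}(W\eta-2R)\ge\eta$. So if a solution exists, every ranking within $\eta/2$ of the optimum encodes one. An affine map brings the values into $(0,1)$ and shrinks this tolerance by a factor of at most $2^{O(b)}$. ∎

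## 4 Applications

### 4.1 Common metrics

The table applies Theorem 2 to several metrics.

| Metric | Weight $a_t$ | Kink depth | Complexity |
|---|---|---|---|
| eAUC | $n-t+1$ | $0$ | polynomial |
| Exponential, $0<\lambda<1$ | $\lambda^t$ | $0$ | polynomial |
| eAUC with one change | $n-t+1+\frac12 I\{t=\lfloor n/2\rfloor\}$ | $\sim n/2$ | NP-hard |
| Squared eAUC weights | $(n-t+1)^2$ | $\sim n/2$ | NP-hard |
| Reciprocal weights | $1/t$ | $\sim n/2$ | NP-hard |
| Summed precision $\sum_tH(t)/t$ | $\sum_{k=t}^n1/k$ | $\sim n/2$ | NP-hard |
| Rounded DCG | $1/\log_2(t+1)$, rounded | $\sim n/2$ | NP-hard |

In the last four rows the ratios $d_{t+1}/d_t$ are strictly monotone. For the first three of these, this follows from $d_t=2(n-t)+1$, $1/(t(t+1))$ and $1/t$.

For DCG we round to $\lceil5\log_2n\rceil$ binary places and take $n$ large. Before rounding, $d_t=\int_t^{t+1}\varphi$, with $\varphi(s)$ proportional to $1/((s+1)\log^2(s+1))$. For $2\le s\le n$ we have $\varphi(s-1)\varphi(s+1)\ge(1+(n+2)^{-2})\varphi(s)^2$. By Cauchy–Schwarz,

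$$d_{t-1}d_{t+1}\ge(1+(n+2)^{-2})\,d_t^2 .$$

Rounding changes each $d_t$ by a relative amount $O(n^{-4}\log^2n)$, so $d_{t-1}d_{t+1}>d_t^2$ still holds.

### 4.2 A fixed hierarchy with many samples

In applications $K$ is often fixed while $M$ grows, whereas Theorem 3 uses long chains. The next theorem covers this regime for the last four metrics in the table.

**Theorem 8.** *Fix a metric such that, for large $n$, the ratios $d_{t+1}/d_t$ are strictly monotone and $\max_td_t/\min_td_t\le n^{O(1)}$. Then optimal ranking is NP-hard for $M$ samples whose common hierarchy is one path of 12 labels.*

**Proof.** We reduce from 3-Dimensional Matching (Garey and Johnson, 1979). The input has disjoint sets $X,Y,Z$ of size $q$ and $N$ triples, and we may assume every element occurs in some triple. Number the elements $1,\dots,3q$ in the order $X,Y,Z$. Represent each triple by a chain of three nodes colored by its elements, in that order.

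Form a word of length $3N$ that lists the colors $1,\dots,3q$ once each, and then lists all their remaining occurrences in nondecreasing order. Whether some ranking spells this word is a shuffle problem in the sense of Warmuth and Haussler (1984). A perfect matching gives such a ranking, by using the matched chains first. Conversely, in such a ranking the first $3q$ nodes include $q$ nodes from $Z$ and all their ancestors. They are therefore $q$ whole chains, and these form a perfect matching.

Let $n$ be a multiple of 12. The sequence $\log d_t$ is convex or concave, so its total variation is $O(\log n)$. Group the ranks into pairs $z_s=(a_{2s-1},a_{2s})$ by Lemma 4(b). If $n$ is a sufficiently large polynomial in $N$, there are $3N(3q+1)$ consecutive slots over which $d_t$ varies by a factor less than $1+1/(3q)$.

Among these slots choose, for each letter $k$ of the word, two slots at distance $k$, using disjoint ranges in the order of the word. The difference between their first coordinates is a sum of $2k$ of the $d_t$. It is therefore strictly larger for a larger color.

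The points $(a_t,a_{t+1})$ have successive slopes $d_{t+1}/d_t$, so each $z_s$ is a vertex of the convex hull of all the slots. For each of the $n/2-6N$ unchosen slots, add a node with a linear function that is uniquely maximized at that slot. Link these nodes, in slot order, into chains of six. This objective leaves exactly the $6N$ chosen slots free.

Group the chosen slots into pairs $(p,p')$ by Lemma 4(b). As the last objective, give each node of color $k$ the function $k(p-p')$. By the rearrangement inequality, its maximum over all bijections is attained exactly by those that spell the word. An optimal ranking thus reveals whether a perfect matching exists.

Combine the four objectives as in the proof of Theorem 3. Every chain now has length $3\cdot2\cdot2$ or $6\cdot2$, that is, 12. ∎

### 4.3 The truncated hit curve

Strict decrease cannot simply be dropped from Theorem 2. Maximizing $H(L)$ at one cutoff $L$ is polynomial by dynamic programming (Johnson and Niemi, 1983). The area under the early part of the hit curve, however, is hard to maximize.

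**Proposition 9.** *Let $L=L(n)$ be computable in polynomial time, with $\min(L,n-L)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Maximizing $\sum_{t\le L}H(t)$ on disjoint chains is NP-hard.*

The proof is in Appendix A.6.

## 5 Conclusions

The exact optimality of HierLPR depends on the form of the eAUC weights. It extends to exponential weights and tolerates changes to boundedly many weights at either end. For strictly decreasing metrics, a kink that moves away from the ends at any computable rate excludes every polynomial algorithm, unless FPT = W[1]. A user who wants more emphasis on early calls while keeping exact optimization can use Algorithm 1 with $\lambda<1$.

These are worst-case results about exact or highly accurate optimization, and they do not exclude a polynomial-time approximation scheme. They also rely on values that violate the hierarchy. For the exact joint posteriors of Ye et al. (2022), sorting is optimal under every metric. We have not classified all weights with ties, or all metrics on a fixed hierarchy.

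## Appendix A: Proofs

### A.1 Proof of Lemma 4

(a) Add an isolated node of value $1$ for each slot before the block, and one of value $-1$ for each slot after it. By (2.2), the survivors are the rankings with nonincreasing values. They place the original nodes in the block, in any feasible order.

(b) Replace each node by a path of $\ell$ nodes, and give value $1$ to the last node of each path. Then $H(t)\le\lfloor t/\ell\rfloor$. Equality for all $t$ means that, for every $s$, the first $\ell s$ calls are $s$ whole paths. So the survivors are exactly the rankings in which every path is contiguous. A linear function of an $\ell$-tuple is obtained by using its coefficients as the values along the path.

(c) Add one chain, the *clock*, with a node for each slot outside $U$, in order. Call that slot the node's *home*. There are $|U|$ other nodes, so in any ranking each clock node is at most $|U|$ positions from home.

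The first objective concerns the clock nodes whose homes are anchors. Under (c1), give each of them the stated linear function. Their total is maximal exactly when they occupy $A$, and since they lie on one chain, each is then at home. Under (c2), give each of them a linear function that, among the slots the node can reach, is uniquely maximized at its home. In both cases the survivors are the rankings with these nodes at home.

Now consider a maximal run of non-anchors. A clock node whose home precedes the interval of $U$ in this run cannot be placed before its home, because of the clock nodes between it and the previous anchor or the start of the list. Give it value $1$. Likewise, a clock node whose home follows the interval cannot be placed after its home. Give it value $-1$. If the interval is empty, use value $1$ throughout the run.

Each term is uniquely maximized at home. So the survivors have the whole clock at home and an arbitrary ranking of the original nodes on $U$. ∎

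### A.2 Proof of Lemma 5

First give the $j$-th coding node of every chain the value $P+1-j$. The $N-r$ opening chains contribute a constant. The remaining contribution is largest exactly when the remaining values are nonincreasing. So all standard rankings survive, and every survivor satisfies items 1 and 2.

Write $x_{j,1}>\dots>x_{j,r}$ for the first coordinates of the slots in round $j$. Partition $\{1,\dots,P\}$ into sets $J_1,\dots,J_E$ of size $N$. For each element $e$, choose rational numbers $(c_j)_{j\in J_e}$ with $\max|c_j|=1$ such that

$$\sum_{j\in J_e}c_j\,x_{ph+j}=0\qquad(0\le p<N-r), \tag{A.1}$$

$$\sum_{j\in J_e}c_j\,(x_{j,q}+x_{j,q+1})=0. \tag{A.2}$$

These are $N-r+1<N$ homogeneous equations in $N$ unknowns, so such numbers exist.

For the last objective, and for $j\in J_e$, give the $j$-th node of chain $i$ the value $c_j$ if $e\in S_i$, and $0$ otherwise. By (A.1), every opening chain contributes zero.

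Suppose $k$ late chains have sets containing $e$. The best order in a round $j\in J_e$ earns $g_j(k)$, the sum of the $k$ largest of the numbers $c_jx_{j,1},\dots,c_jx_{j,r}$. The function $g_j$ is concave. Since $r=2q$, the two middle numbers are $c_jx_{j,q}$ and $c_jx_{j,q+1}$, whatever the sign of $c_j$.

Put $G_e=\sum_{j\in J_e}g_j$. Then (A.2) says that $G_e(q-1)=G_e(q+1)$, and

$$G_e(q)-G_e(q\pm1)=\tfrac12\sum_{j\in J_e}|c_j|\,(x_{j,q}-x_{j,q+1})\ \ge\ \tfrac12\min_td_t . \tag{A.3}$$

By concavity, $q$ is the unique maximizer of $G_e$, with at least this margin.

Standard rankings allow every choice of late chains and every order within each round. The last objective therefore attains its upper bound $\sum_eG_e(q)$ if a solution exists, and attains it only when the late chains form a solution. ∎

### A.3 Proof of Lemma 6

*Creating a gap.* Extend the geometric interval as far to the right as possible, say to rank $e$, and let $\lambda,\beta$ be its parameters. Since $t^*$ is a kink, $e\le t^*+1\le n-4r+1$. By Lemma 4(a,b), the weights simulate the pairs

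$$z_s=(a_{e+2s},\,a_{e+2s+1}),\qquad -m\le s\le2r-1 .$$

Put $y_s=\pm(a_{e+2s+1}-\lambda a_{e+2s}-\beta)$, an affine function of $z_s$. It vanishes for $s<0$. By maximality of $e$, we can choose the sign so that $y_0>0$.

If at least $r$ of the $2r$ slots $s\ge0$ have $y_s\le0$, take $A=\{s:y_s>0\}$. Otherwise take $A=\{s\ge-1:y_s\le0\}$. Condition (c1) holds with $y$ in the first case, and with $-y-\epsilon x$ for small $\epsilon>0$ in the second. In both cases the first anchor is $0$ or $-1$, and at least $r$ non-anchors follow it.

Let $U$ consist of the slots $-m,\dots,-r-1$ together with the first $r$ non-anchors after the first anchor. Lemma 4(c) applies. Denote the first coordinates of the selected slots by $x'_1,\dots,x'_m$, and put $\bar x_i=x_{i-m-1}$ for $1\le i\le m$. The sequence $\bar x$ is geometric, and

$$x'_i=\bar x_i\quad(i\le m-r),\qquad x'_i<\bar x_i\quad(i>m-r). \tag{A.4}$$

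*The selected sequence is separating.* With $\mu=\lambda^{2r}$, there is a constant $\gamma$ such that $\bar x_{s+r}=\mu\bar x_s+\gamma$ for $1\le s\le m-r$. In each chain, give the first guard node value $-\mu$ and the last guard node value $1$. If they occupy positions $s$ and $s'$, then $s'\ge s+r$ and $s\le m-r$. By (A.4), they contribute

$$x'_{s'}-\mu\bar x_s\ \le\ \bar x_{s'}-\mu\bar x_s\ \le\ \gamma,$$

with equality exactly when $s'=s+r\le m-r$. Standard rankings give equality in every chain. Hence they survive, and every survivor has only leaves in its last $r$ positions.

Next give every leaf value $1$. Among the current survivors, $H(t)$ is fixed for $t\ge m-r$, and

$$H(t)\le\min(\lfloor t/h\rfloor,\,N-r)\qquad(t\le m-r).$$

Standard rankings give equality. So they survive, and every survivor has $H(ph)=p$ for $p\le N-r$. This forces it to begin with $N-r$ whole chains, one after another. ∎

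### A.4 Proof of Lemma 7

The proof has three steps.

*(i) Finding many non-collinear cells.* Let $w_t=(a_t,a_{t+1})$ for $1\le t\le36u^3$. By Lemma 4(a,b), the weights simulate each of three subsequences: those with $t$ odd, with $t$ even, and with $t\equiv1\pmod 3$. Divide each subsequence into *cells* of $u$ consecutive slots.

Divide the indices $t$ into $6u^2$ blocks of length $6u$. Each subsequence starts a new cell at the beginning of each block. Suppose that in some block all three of these first cells are collinear. The third cell shares at least two points with each of the others, so the three lines coincide. Then the first $2u$ points $w_t$ of the block are collinear. This makes $a$ geometric on $2u+1\ge2m+1$ consecutive ranks, contrary to the hypothesis.

Thus one of the three subsequences has at least $2u^2$ non-collinear cells. Work in that subsequence, and write its slots as $(x_s,y_s)$.

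*(ii) Finding slots that can be selected freely.* We claim that there are $u/2$ *candidate* slots such that Lemma 4(c) applies to every subset $U$ of them.

Call a slot a *pin* if it is a vertex of the convex hull of the slots at most $u$ positions from it. Ignore the first and last $u+1$ cells, and consider the remaining non-collinear cells.

Suppose first that each of them has a pin within $u$ cells. Choose $u/2$ of them whose indices differ pairwise by at least $2u+2$. This gives $u/2$ distinct pins, no two of them adjacent. Use these pins as anchors and the slots just after them as candidates. The claim follows from (c2).

Otherwise there is a non-collinear cell $C_0$ such that $C_{-u},\dots,C_u$ contain no pin. For $f=y+\alpha x$, let $\overline f_i$ and $\underline f_i$ be its maximum and minimum on $C_i$. For $|i|\le u$ and either choice of sign,

$$\overline f_i\ge\overline f_{i\mp1}\quad\Longrightarrow\quad\overline f_{i\pm1}\ge\overline f_i . \tag{A.5}$$

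Indeed, suppose $\overline f_i\ge\overline f_{i-1}$ and $\overline f_i>\overline f_{i+1}$. The last maximizer of $f$ in these three cells lies in $C_i$. It is a vertex of their convex hull, and hence a pin, which is a contradiction. The other sign is symmetric. Applying the same argument to $-f$ gives (A.5) for minima, with the inequalities reversed.

The difference $\overline f_1-\overline f_0$ is continuous in $\alpha$. It takes both signs, because $x$ is strictly decreasing. Choose $\alpha$ so that $\overline f_1=\overline f_0$. Repeated use of (A.5) then gives $\overline f_i\ge\overline f_0$ for all $|i|\le u$.

The version for minima shows that $\underline f_1\le\underline f_0$ or $\underline f_{-1}\le\underline f_0$. It then shows that $\underline f_i\le\underline f_0$ for all $u$ cells on that side of $C_0$. Also $\underline f_0<\overline f_0$, because $C_0$ is not collinear.

Take $A=\{s:f(z_s)\ge\overline f_0\}$, which satisfies (c1). Each of the $u$ cells on the chosen side contains both an anchor and a non-anchor. Take one non-anchor from every second cell as a candidate. Any two candidates are separated by an anchor, and the claim follows.

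*(iii) Prescribing a sign pattern.* For three slots with first coordinates $p>p'>p''$, call $(p'-p'')/(p-p')$ their *ratio*. Every ratio lies between $2^{-3b-1}$ and $2^{3b+1}$. Define the set of $T$ thresholds

$$\Theta=\{1\}\cup\{(3/2)^{\pm2^j}:0\le j\le\lceil\log_2b\rceil+3\}.$$

Its extreme members lie outside that range.

Consider four candidates whose first coordinates have successive gaps $g_1,g_2,g_3$. Put $\rho_1=g_2/g_1$ and $\rho_2=g_3/g_2$. Their four triples have ratios

$$\rho_1,\qquad\rho_2,\qquad\rho_1(1+\rho_2),\qquad\rho_2/(1+1/\rho_1).$$

Some threshold lies strictly between two of these ratios:

- If $\rho=\min(\rho_1,\rho_2)\ge1$, the least threshold exceeding $\rho$ is at most $\max(3/2,\rho^2)$. This is less than $\rho(1+\rho)\le\rho_1(1+\rho_2)$.
- If $\max(\rho_1,\rho_2)\le1$, apply the same argument to the reciprocals, using the fourth ratio.
- Otherwise, $1$ lies strictly between $\rho_1$ and $\rho_2$.

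The $u/2=4mT$ candidates form $mT$ successive quadruples, so $m$ quadruples share a threshold $\theta$. From the $s$-th of these, select a triple with ratio above $\theta$ if position $s$ holds a leaf in standard rankings, and a triple with ratio below $\theta$ otherwise. By step (ii) and Lemma 4(b), the weights simulate this sequence of $m$ triples.

Give every leaf the linear function $(p'-p'')-\theta(p-p')$. It is positive at the $N$ leaf positions of a standard ranking and negative elsewhere. The survivors are therefore the rankings whose leaves occupy $h,2h,\dots,(N-r)h$ and the last $r$ positions. They include all standard rankings, and each begins as in item 1. ∎

### A.5 Sizes and margins in Theorem 3

Call a rational number *short* if its numerator and denominator have $O(b)$ bits. Every coefficient in the first seven objectives is short:

- Integer values are at most $n$ in absolute value.
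- Each of $\lambda$, $\mu$ and $\alpha$ is, up to sign, a ratio of two differences of weights.
- The number $\epsilon$ can be taken to be a power of two of size $2^{-O(b)}$, and the thresholds in $\Theta$ are short.
- A vertex of a planar convex hull is the unique maximizer of the sum of outward normals to its two edges. Take these normals to be rotations of the edge vectors. If the hull is a segment, use $\pm x$.

Each of these objectives has a margin of at least $\min_td_t$, or at least a nonzero difference between the values of a short linear function at two slots. Both quantities are at least $2^{-O(b)}$. The last objective has coefficients of polynomial length in $[-1,1]$, and its margin is given by (A.3). Since $n\le2^{O(b)}$, every objective has range at most $2^{O(b)}$.

### A.6 Proof of Proposition 9

The weights are $a_t=\max(L+1-t,0)$. Given a Balanced Selection input, choose $n$ of polynomial size with $L\ge2m$ and $n-L\ge2r$. Apply the constructions of Lemma 4(a,b) to group the ranks $L-2(m-r)+1,\dots,L+2r$ into pairs.

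Since $d_t>0$ for $t\le L$, these objectives force the intended form on the first $L$ ranks. The later ranks all have weight zero, so they can be rearranged into the intended form without changing any objective.

The function $p-p'$ equals $1$ on the first $m-r$ pairs $(p,p')$ and $0$ on the last $r$. Give it to every non-leaf of the test forest. The survivors are then the rankings with only leaves in the last $r$ slots.

The last paragraph of A.3 and the proof of Lemma 5 now apply, because they use strict decrease only on the first $m-r$ slots. Combining the objectives as in the proof of Theorem 3 completes the reduction. ∎
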